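# The inverse 1-median problem on a cycle with two chords: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse 1-median problem asks for a cheapest change of the vertex weights, within given bounds and at linear cost, that makes a given vertex a 1-median. For arbitrary nonnegative costs we classify this problem on all graph classes that are closed under connected subgraphs and homeomorphism. If every block consists of a bounded number of parallel paths, the problem can be solved to additive accuracy $\varepsilon$ in expected nearly linear time, with logarithmic dependence on $1/\varepsilon$ and on the data. Its integer version is then pseudo-polynomial. In every other class the problem is universal: any system of $m$ linear equations in $n$ bounded variables can be encoded on a network with $O(mn)$ vertices, and the integer version is strongly NP-complete. A cycle with one chord lies on the first side, a cycle with two chords on the second. With uniform cost the problem is universal on series-parallel graphs, by a reduction whose size is linear in the number of nonzero coefficients.

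**Keywords:** Location problem, 1-median, inverse optimization, dichotomy, universality of linear programs

**AMS-classification:** 90B80, 90C05, 90C27, 90C60

## 1 Introduction and problem statement

In an inverse location problem the facility is already in place, and the data are to be adjusted so that its location becomes optimal; see Heuberger [10] for a survey. Such problems can be NP-hard, as Cai, Yang and Zhang [5] showed for centers and Baroughi Bonab, Burkard and Gassner [2] for medians with variable edge lengths. The inverse 1-median problem with variable *weights* is a linear program. The question here is on which networks it is easier than linear programming in general.

Burkard, Pleschiutschnig and Zhang [3] solved the problem on trees by a greedy method, and Galavii [8] obtained linear time. Nguyen [14] treated block graphs with equal edge lengths in each block. For cycles with uniform cost, Burkard, Pleschiutschnig and Zhang [4] folded the cycle along pairs of opposite points, reduced the linear program to two variables and obtained a quadratic algorithm. In this paper we determine where structure of this kind ends.

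Let $G=(V,E)$ be a connected simple graph with $N$ vertices, positive edge lengths, distance function $d$ and a prescribed vertex $v_0$. Each vertex $x$ has an initial weight $w^0_x$, bounds $0\le\underline w_x\le w_x^0\le\overline w_x$ and a cost $c_x\ge0$. All data are integers of size at most $U$, where $U\ge 2$. Put
$$F_w(y):=\sum_{x\in V}w_x\bigl(d(x,y)-d(x,v_0)\bigr),\qquad W:=\sum_{x\in V}w_x .$$
The *inverse 1-median problem* is
$$\begin{aligned}\text{minimize}\quad& c(w):=\sum_{x\in V} c_x|w_x-w_x^0|\\ \text{s. t.}\quad&F_w(y)\ge0,\quad y\in V,\\ &\underline w\le w\le\overline w .\end{aligned}\tag{1}$$
Its feasible set is denoted by $B$. The cost is *uniform* if all $c_x=1$. In the *integer version*, $w$ has to be integral. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a vector $w$ within the bounds such that $F_w\ge-\varepsilon$ and $c(w)\le c(w')+\varepsilon$ for all $w'\in B$. Running times count arithmetic operations, and $\tilde O$ suppresses polylogarithmic factors.

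We compare (1) with the problem of finding a point in
$$X:=\{\xi\in\mathbb R^n: A\xi=b,\ 0\le\xi\le\bar\xi\},\tag{2}$$
where $A=(a_{ij})$ has $m$ rows and all data are integers. Rational linear programs reduce to this problem through their optimality conditions. We write $\nu$ for $m+n$ plus the number of nonzero entries of $A$. By "poly" we mean a polynomial in $m$, $n$ and the largest absolute value in $A,b,\bar\xi$.

An instance of (1) *represents* $X$ if its data are bounded by poly, every initial weight equals one of its bounds, and there are an integer $\gamma$ and a map $\pi$ with the following properties. Each coordinate of $\pi(w)$ is $\pm w_x$ plus an integer constant, for some vertex $x$.

- **(R1)** $c(w)\ge\gamma$ on $B$, and $\pi$ maps the face $\{w\in B:c(w)=\gamma\}$ bijectively onto $X$. Integer points correspond to integer points.
- **(R2)** If $X\ne\emptyset$ and $w$ is an $\varepsilon$-solution, then $\xi=\pi(w)$ fulfills $0\le\xi\le\bar\xi$ and $\|A\xi-b\|_\infty\le\varepsilon\cdot\text{poly}$.

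Thus exact, highly accurate and integer solutions all carry over. This notion follows the universality theorem of De Loera and Onn [6] for three-way transportation problems. Related reductions are due to Itai [12] and to Průša and Werner [15]. Recent strongly polynomial algorithms for general linear programs have very large exponents [13], so the existence of fast special-purpose methods remains a separate question.

A *theta block* is a block consisting of internally disjoint paths between two vertices, its *poles*. Single edges and cycles are included. A graph is *$k$-tame* if all its blocks are theta blocks with at most $k$ paths. Trees are 1-tame, cacti are 2-tame, and a cycle with one chord is 3-tame. A class of connected simple graphs is *closed* if it contains, with each member, all connected simple graphs homeomorphic to a subgraph of it. Examples are cacti, series-parallel graphs, planar graphs and graphs of bounded cyclomatic number.

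Our main result, Theorem 5.2, is a dichotomy for closed classes and arbitrary nonnegative costs. Either all members are $k$-tame for some $k$, and $\varepsilon$-solutions can be found in expected time $\tilde O(N\log(U/\varepsilon))$. Or every $X$ is represented on a member with $O(mn)$ vertices.

Section 2 collects three simple facts. In Section 3 we extend the folding of [4] to tame graphs. Section 4 proves universality for cycles with two chords. Section 5 does the same for large theta blocks and, with uniform cost, for series-parallel graphs. Section 6 shows that on arbitrary networks nearly linear time is still possible if the accuracy is relative and the running time may be polynomial in $1/\varepsilon$. An example follows in Section 7.

## 2 Properties of the Linear Program

**Lemma 2.1** *Subdividing edges by vertices whose weight is fixed to $0$ changes neither the feasible solutions nor the $\varepsilon$-solutions.*

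**Proof.** For a vertex $x$, the function $d(x,\cdot)$ is concave along every edge. So on an edge, $F_w$ attains its minimum at an end vertex. ∎

**Lemma 2.2** *Let the network, the bounds and a set $Z\subseteq V$ be given. There are costs, and initial weights equal to one of their bounds, such that within the bounds*
$$c(w)=\gamma+\sum_{z\in Z}F_w(z)$$
*for a constant $\gamma$. If $c(w)=\gamma$ is attained on $B$, every $\varepsilon$-solution fulfills $|F_w(z)|\le|Z|\varepsilon$ for $z\in Z$.*

**Proof.** Let $g_x:=\sum_{z\in Z}(d(x,z)-d(x,v_0))$ and $c_x:=|g_x|$. Take $w_x^0:=\underline w_x$ if $g_x\ge0$ and $w^0_x:=\overline w_x$ otherwise. Then $c(w)=\sum_xg_x(w_x-w_x^0)$. For an $\varepsilon$-solution, the numbers $F_w(z)$ are at least $-\varepsilon$ and their sum is at most $\varepsilon$. ∎

In our constructions the $g_x$ can be computed from explicit distance formulas by sorting and prefix sums.

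Let $H_1$ be a triangle with two doubled edges, $H_2$ a 4-cycle with two opposite edges doubled, and $H_3=K_4$. These are the shapes of a cycle with two chords that share an end, are disjoint and noncrossing, or cross.

**Lemma 2.3** *A block that is not a theta block contains a subdivision of $H_1$, $H_2$ or $H_3$.*

**Proof.** The block is 2-connected and not a cycle, so it contains three internally disjoint paths between two vertices $p,q$. Extend them to a maximal system of such paths. The system is not the whole block, hence it has an ear. By maximality, the ends of the ear are not $\{p,q\}$. Keep the ear and three of the paths, including those on which it ends. If one end is a pole, we get $H_1$. If both ends are inner vertices of one path, we get $H_2$. Otherwise we get $H_3$. ∎

## 3 Reformulation as Banded Linear Program

Let $G$ be $k$-tame. For $x\ne v_0$, let $\hat x$ be the last vertex on a path from $v_0$ to $x$ that lies in a block containing $v_0$. The familiar majority argument shows that only these blocks matter.

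**Lemma 3.1** *If $w\ge0$, $\varepsilon\ge0$ and $F_w(\hat y)\ge-\varepsilon$, then $F_w(y)\ge-(1+NU)\varepsilon$.*

**Proof.** Let $W'$ be the total weight of the vertices $x$ with $\hat x=\hat y$. The triangle inequality gives
$$F_w(\hat y)\le d(\hat y,v_0)(W-2W'),\qquad F_w(y)-F_w(\hat y)\ge d(y,\hat y)(W-2W').$$
The first inequality implies $W-2W'\ge-\varepsilon$, and the second then gives the claim. ∎

Consider a theta block with poles $p,q$ and put $D:=d(p,q)$. On one of its paths, of length $\ell$, let $s$ be the distance from $p$ along the path. Cut the path into four *segments* at $s=(\ell-D)/2$, $\ell/2$ and $(\ell+D)/2$. On these segments define the *key* of a vertex as
$$s,\qquad \ell/2-s,\qquad s-\ell/2,\qquad s-(\ell+D)/2,$$
respectively. A vertex lying on several segments is assigned to one of them.

**Lemma 3.2** *Fix a vertex $y$ of the block and a segment. On this segment, $d(x,y)$ is an affine function of $\operatorname{key}(x)$ for $\operatorname{key}(x)\le\operatorname{key}(y)$, and also for $\operatorname{key}(x)\ge\operatorname{key}(y)$.*

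**Proof.** The distances $d(x,p)=\min(s,\ell-s+D)$ and $d(x,q)=\min(\ell-s,s+D)$ are affine on each segment. On the four segments, their difference $\sigma(x)$ equals $-D$, $-2\operatorname{key}(x)$, $2\operatorname{key}(x)$ and $D$.

If $x$ and $y$ lie on different paths, then
$$2d(x,y)=d(x,p)+d(x,q)+d(y,p)+d(y,q)-|\sigma(x)+\sigma(y)|.$$
Since $|\sigma|\le D$, the sign of $\sigma(x)+\sigma(y)$ can change on a segment only where the two keys agree.

If they lie on the same path, at positions $s$ and $t$, then $d(x,y)=\min(|s-t|,\ell+D-|s-t|)$. For the first and the fourth segment this equals $(\ell+D)/2-|\operatorname{key}(x)-\operatorname{key}(y)|$. For any other pair of segments it equals $|s-t|$. This is affine if the segments differ, and it is $|\operatorname{key}(x)-\operatorname{key}(y)|$ if they coincide. ∎

We number the vertices $x_1=v_0,x_2,\dots,x_N$. They are grouped by the block at $v_0$ that contains $\hat x$, and each group is sorted by $\operatorname{key}(\hat x)$. Let $\alpha_i$ be the vector of the following $r:=8k+2$ sums over $x\in\{x_1,\dots,x_i\}$:

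- the sum of all $w_x$;
- the sum of $w_xd(\hat x,v_0)$ over the group of $x_i$;
- for each of the at most $4k$ segments of this group, the sums of $w_x$ and of $w_x\operatorname{key}(\hat x)$ over the $x$ with $\hat x$ in the segment.

Define $\beta_i$ in the same way for $x\in\{x_i,\dots,x_N\}$, and put $\alpha_0=\beta_{N+1}=0$.

**Proposition 3.3** *The vector $\alpha_i$ is a linear function of $(\alpha_{i-1},w_{x_i})$, and $\beta_i$ is a linear function of $(\beta_{i+1},w_{x_i})$. If $\hat x_i=x_i$, then $F_w(x_i)$ is a linear function of $(\alpha_i,\beta_{i+1})$. The bounds and the constraints $F_w(x_i)\ge0$ for these $i$ describe $B$.*

**Proof.** The first claim is clear, and the last one is Lemma 3.1 with $\varepsilon=0$. In $F_w(x_i)$, a vertex $x$ outside the group of $x_i$ has the coefficient $d(v_0,x_i)$. A vertex inside the group has the coefficient $d(\hat x,x_i)-d(\hat x,v_0)$. Now apply Lemma 3.2. ∎

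We use Theorem 1.1 of Dong, Lee and Ye [7]. It concerns a program $\min\{g^Tx:Cx=h,\ l\le x\le u\}$ with $n'$ variables and a matrix $C$ of full row rank. Two rows are adjacent if some column is nonzero in both. Suppose that a tree decomposition of width $\tau$ of this graph is given, and that some feasible point has distance at least $\varrho$ from all bounds. Put $R=\|u-l\|_2$. Then, for $0<\theta\le1/2$, a feasible point within $\theta\|g\|_2R$ of the optimal value is found in expected time $\tilde O(n'\tau^2\log(R/(\theta\varrho)))$.

**Theorem 3.4** *On $k$-tame graphs the following hold.*

*(a) In expected time $\tilde O(k^3N\log(U/\varepsilon))$ one can find an $\varepsilon$-solution or prove that $B$ is empty.*

*(b) The integer version can be solved in time $(NU)^{O(k)}$.*

*(c) There is a polytope $X$, depending only on $k$, that is not affinely isomorphic to a face of $B$ for any instance.*

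**Proof.** (a) Write $w_x=w_x^0+p_x-q_x$ with the usual bounds on $p_x,q_x\ge 0$, and delete fixed variables. Take the recurrences for $\alpha_i$ and $\beta_i$ as equations. Replace the constraints of Proposition 3.3 by $F_w(x_i)+t_i-s_i=0$ with $s_i,t_i\ge0$.

The matrix has full row rank. The equations of two consecutive indices form the bags of a path decomposition of width $O(k)$. Suitable bounds on the new variables, polynomial in $NU$, allow every choice of $p,q$ and give $\varrho\ge1/2$.

Put $\eta:=\varepsilon/(1+NU)$ and $C_0:=1+NU^2$. Minimize
$$\sum_x c_x(p_x+q_x)+(C_0/\eta)\sum_i t_i$$
with additive error $\eta$. If $B\neq\emptyset$, the value found is at most $C_0$, so $\sum t_i\le\eta$. Whenever $\sum t_i\le\eta$, the result is an $\varepsilon$-solution by Lemma 3.1.

(b) For integer $w$, the entries of $(\alpha_i,\beta_{i+1})$ are half-integers bounded by a polynomial in $NU$. Use these pairs as the states of a dynamic program.

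(c) Choose $X$ of dimension $h>2r$ with at least $2h+2$ facets, any $h$ of whose normals are independent. Suppose that a face of $B$ is affinely isomorphic to $X$. Assign each of its facets to an inequality of Proposition 3.3 that induces it. Every index carries at most three inequalities. So for some $i$, the indices $\le i$ and the indices $>i$ each carry at least $h$ facets.

The direction space $Y$ of the face is the common kernel of the linear forms of those inequalities that are tight on the whole face. As $h>2r$, it contains some $w\ne0$ with $\alpha_i=\beta_{i+1}=0$. Split $w=w'+w''$ into its parts on the indices $\le i$ and $>i$. All forms with index $>i$ vanish on $w'$, and all forms with index $\le i$ vanish on $w''$. Hence $w',w''\in Y$. Each of them is annihilated by $h$ independent facet normals, so $w=0$, a contradiction. ∎

## 4 Cycles with Two Chords

On a cycle, a weight bends the function $F_w$ at its own position and at the opposite point. With two chords it has several opposite points, and we use them to pass information along a path.

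In this section and the next, we choose a base vector $w^*$ and write $\delta:=w-w^*$, so that $F_w=F_{w^*}+F_\delta$. Bounds are stated for $\delta$. A vertex not declared variable has $\delta_x=0$. The vertices of a network are its branch points and the points named in its construction.

We first encode $X$ by an auxiliary system. A *lever system* has rows $1,\dots,R$. Each row contains pairwise disjoint intervals, called *levers*, with even ends in $(0,\Delta)$. A lever may be a single point. It may have one *fulcrum*, which is an integer point $\varphi$ in it. A *strut* $(r,p)$ is an even point $p$ lying in a lever of row $r$ and in a lever of row $r+1$. It carries a bounded variable $y_{r,p}$, which is an output of the first lever and an input of the second.

For a point $p$ of a lever in row $r$, put $f_p:=y_{r,p}-y_{r-1,p}$, where missing struts count as $0$. The lever imposes
$$\sum_p(p-\varphi)f_p=0\ \text{ if it has a fulcrum},\qquad \sum_pf_p=\sum_ppf_p=0\ \text{ otherwise.}\tag{3}$$

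**Proposition 4.1** *There is a lever system with $O(mn)$ levers and struts, and with data bounded by poly, such that reading off $n$ of its variables maps its solutions bijectively onto $X$. Integer points correspond to integer points. If the bounds hold and (3) is violated by at most $\varepsilon$, the vector $\xi$ read off fulfills $0\le\xi\le\bar\xi$ and $\|A\xi-b\|_\infty\le\varepsilon\cdot\mathrm{poly}$.*

**Proof.** Let $K:=\max(2,\max|a_{ij}|)$, $D:=2K+10$ and $\Delta:=(m+n+1)D$. We keep $m+n$ registers at the positions $D,2D,\dots$. A one-point lever without fulcrum passes a value on, or creates the value $0$ if it has no input. A one-point lever with fulcrum creates a free value or discards one.

Consider adjacent registers $y,y'$, at positions $0$ and $D$ after a shift. Let $\kappa\ne1$ be an integer with $|\kappa|\le K$. Put $(q,\varphi):=(D+2-2\kappa,\,D+2)$ if $\kappa\ge2$, and $(q,\varphi):=(D-2+2\kappa,\,D-2)$ if $\kappa\le0$. Then $8\le q\le D-2$. In the following three rows, (3) determines the outputs uniquely as shown. In rows 1 and 2 the value $y'$ is passed on.

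| row | lever | fulcrum | inputs | outputs |
|---|---|---|---|---|
| 1 | $[0,4]$ | none | $y$ at $0$ | $2y$ at $2$, $-y$ at $4$ |
| 2 | $[-4,2]$ | $0$ | $2y$ at $2$ | $-y$ at $-4$ |
| 2 | $[4,q]$ | $(4+q)/2$ | $-y$ at $4$ | $y$ at $q$ |
| 3 | $[-4,0]$ | $-2$ | $-y$ at $-4$ | $y$ at $0$ |
| 3 | $[q,D+2]$ | $\varphi$ | $y$ at $q$, $y'$ at $D$ | $y'+\kappa y$ at $D$ |

These rows add $\kappa y$ to $y'$, and their mirror image adds $\kappa y'$ to $y$. As $1=2-1$ and $\kappa=\kappa+0$, every addition with $|\kappa|\le K$ can be done in exactly six rows. All levers lie in $[-4,D+4]$, so disjoint pairs of registers can be treated simultaneously.

Now add $\kappa y$ to $y'$, add $y'$ to $y$, subtract $y$ from $y'$, and add $y'$ to $y$. This familiar exchange by additions gives the *gate*
$$(y,y')\mapsto(y'+\kappa y,\,-y).$$

We arrange gates as in a systolic matrix-vector product. Start with the contents $\xi_1,\dots,\xi_n,0,\dots,0$. In round $n-j+i$, apply the gate with $\kappa=(-1)^{i-1}a_{ij}$ to the registers $i+j-1$ and $i+j$. The gates of one round are disjoint. This gate receives $(-1)^{i-1}\xi_j$ and the $i$-th partial sum. It adds $a_{ij}\xi_j$ to that sum, which therefore ends as $(A\xi)_i$.

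In extra rows between the rounds, we create each value just before its first gate and discard it right after its last one. So there are $O(mn)$ levers. The first strut of $\xi_j$ gets the bounds $[0,\bar\xi_j]$, and the last strut of the $i$-th sum gets $[b_i,b_i]$. Every other variable is an integer combination of the $\xi_j$, and it gets bounds large enough to be redundant.

A gate has a bounded number of rows, so violations of size $\varepsilon$ cause an error of $\varepsilon\cdot\text{poly}$ in it. The values $\xi_j$ and the partial sums each pass through the gates with factor $\pm1$. Hence the errors only add up. ∎

Let $T:=(R+5)\Delta$ and $L:=3T$. For $i=0,1$ take two paths $P_i,P_i'$ of length $L$ from $v_i$ to a vertex $u_i$. The three shapes are obtained as follows.

- For $H_1$, let $v_1=v_0$.
- For $H_2$, join $v_0$ and $v_1$ by an edge of length $1$.
- For $H_3$, let $v_1=v_0$, and let $P_0'$ and $P_1'$ share their first edge, which has length $1$.

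Put $\eta:=d(v_0,v_1)\in\{0,1\}$ and join $u_0,u_1$ by an edge of length $2\Delta+\eta$. In the case $H_3$, the network is a Hamiltonian cycle with exactly two additional edges.

For $0<t\le T$, let $P_i(t)$ be the point of $P_i$ at distance $t$ from $v_i$, and let $P_i'(t)$ be the point of $P_i'$ at distance $t$ from $u_i$. Only these points and $v_0,v_1$ will carry weight. We write $w(P_i)$ for the total weight of the points $P_i(t)$, and similarly $w(P_i')$. In all three cases,
$$\begin{aligned}d(P_i'(\rho),P_i(t))&=\min(L-\rho+t,\ L+\rho-t),\\ d(P_{1-i}'(\rho),P_i(t))&=\eta+\min(L-\rho+t,\ L+\rho+2\Delta-t).\end{aligned}$$
With $t_+:=\max(t,0)$ we obtain
$$\begin{aligned}F_w(P_i(t))-F_w(v_i)={}&t\,(W-2w(P_i))+2\sum_sw_{P_i(s)}(t-s)_+\\&-2\sum_\rho w_{P_i'(\rho)}(t-\rho)_+-2\sum_\rho w_{P_{1-i}'(\rho)}(t-\rho-\Delta)_+ .\end{aligned}\tag{4}$$
Moreover,
$$F_w(v_1)=\eta\bigl(w_{v_0}+w(P_0)+w(P_0')-w_{v_1}-w(P_1)-w(P_1')\bigr).\tag{5}$$

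We give position $p$ of row $r$ the *coordinate* $(r+3)\Delta+p$ and lay this row on $P_{r\bmod2}$. From now on, levers and fulcrums are described by their coordinates.

The strut $(r,p)$ becomes the variable vertex $P'_{r\bmod2}((r+3)\Delta+p)$, with $\delta=(-1)^ry_{r,p}$ and the corresponding bounds. By (4), this vertex bends $F_w$ at position $p$ of row $r$ and at position $p$ of row $r+1$.

Let $K'\ge1$ bound $\sum|y_{r,p}|$ within the bounds. The fulcrums and $v_0,v_1$ are also variable, with $|\delta|\le K'$. Let $S$ be the set of the coordinates of all struts, fulcrums and midpoints of levers. Put $\Omega:=5K'$ and $\Lambda:=2(|S|+1)\Omega$. The base vector $w^*$ is the sum of four parts, each taken for $i=0,1$:

1. weight $\Omega$ at $v_i$ and at $P_i'(\rho)$, $P_i(\rho)$, $P_i(\rho+\Delta)$, for every $\rho\in S$;
2. weight $2\Lambda$ at $P_i'(\Delta)$ and weight $3\Lambda/2$ at $P_i(4\Delta)$;
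3. for every lever on $P_i$, weight $2K'$ at each end and $-4K'$ at the midpoint;
4. a large weight $\Theta$ at $P_i(T)$.

All lower bounds on the weights are nonnegative. We have $F_{w^*}(v_1)=0$ and $W^*-2w^*(P_i)=5\Lambda$. The bends caused by part 1 cancel in (4).

Thus $F_{w^*}(P_i(t))$ has the slopes $5\Lambda$, $\Lambda$, $-3\Lambda$ on $[0,\Delta]$, $[\Delta,2\Delta]$, $[2\Delta,4\Delta]$. It is nonnegative there and returns to $0$ at $4\Delta$. On $[4\Delta,T]$ it vanishes outside the levers. On a lever $[p,q]$ it equals
$$F_{w^*}(P_i(t))=4K'\min(t-p,\,q-t).\tag{6}$$

The unique shortest path from $P_0(T)$ to $P_1(T)$ runs through $v_0$ and $v_1$. For a vertex $y$ off this path, part 4 contributes at least $\Theta$ to $F_w(y)$. We take $\Theta$ as the diameter times an upper bound on the sum of all other weights. Then $F_w(y)\ge0$ holds off the path for all $w$ within the bounds.

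Finally, let $Z$ consist of $v_1$ and of the four points $p-1,p,q,q+1$ for every lever $[p,q]$. Then $F_{w^*}=0$ on $Z$. We choose the costs by Lemma 2.2.

**Theorem 4.2** *For each of $H_1,H_2,H_3$, every $X$ is represented on a subdivision with $O(mn)$ vertices. The instance, whose costs are not uniform, can be constructed in $\tilde O(mn)$ time.*

**Proof.** For a lever $I$ in row $r$, put
$$g_I(t):=\delta_\varphi(t-\varphi)_+-(-1)^r\sum_{p\in I}f_p(t-p)_+,$$
with $\delta_\varphi:=0$ if there is no fulcrum. By (4),
$$F_\delta(P_i(t))-F_\delta(v_i)=\sigma_it+2\sum_{I\text{ on }P_i}g_I(t),\qquad\sigma_i:=\sum_x\delta_x-2\delta(P_i).\tag{7}$$

Suppose that $w$ lies within the bounds and that $F_w=0$ on $Z$. Consider a lever $I=[p,q]$. As levers have even ends, all terms of (7) other than $g_I$ are affine on $[p-1,q+1]$. Their sum vanishes at $p-1$ and $p$, and so on this whole interval. Hence $g_I(q)=g_I(q+1)=0$, and $g_I$ vanishes outside $I$. This is equivalent to (3) together with
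$$\delta_\varphi=(-1)^r\sum_pf_p .\tag{8}$$

Given (3) and (8), the condition $F_w=0$ on $Z$ reduces to $\sigma_0=\sigma_1=F_\delta(v_1)=0$. Every strut has one end on $P_0$ and one on $P_1$. Summing (8) therefore gives
$$\delta(P_0)=\delta(P_1)=\delta(P_0')+\delta(P_1').$$
By (5) and (7), the three remaining conditions read
$$\delta_{v_i}=-\delta(P_i')\quad\text{if }\eta=1,\qquad\delta_{v_0}=-\delta(P_0')-\delta(P_1')\quad\text{if }\eta=0.\tag{9}$$
So the struts solve the lever system, and they determine $w$.

Conversely, take a solution of the lever system and define $\delta$ by (8) and (9). The bounds are met, integrality is preserved, and $F_w=0$ on $Z$. Each $g_I$ vanishes outside $I$ and has slope at most $2K'$ in absolute value. By (6) and (7), $F_w\ge0$ on the shortest path from $P_0(T)$ to $P_1(T)$. Hence $w\in B$. With Proposition 4.1 this proves (R1).

If $X\neq\emptyset$ and $w$ is an $\varepsilon$-solution, then $|F_\delta|\le|Z|\varepsilon$ on $Z$. The four-point argument shows that $g_I(q)$ and $g_I(q+1)$ are at most $\varepsilon\cdot\text{poly}$ in absolute value. So (3) holds up to $\varepsilon\cdot\text{poly}$, and Proposition 4.1 gives (R2). ∎

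## 5 Series-Parallel Graphs and Uniform Cost

With many parallel paths, the reduction can preserve sparsity. A small modification of the network then makes the costs uniform.

**Theorem 5.1** *Every $X$ is represented by an instance with $O(\nu)$ vertices, constructed in $\tilde O(\nu)$ time, in each of the following two ways:*

*(a) on a single theta block, with nonuniform costs;*

*(b) with uniform cost, on a graph $G$ for which $G-v_0$ is a tree. Such a graph is series-parallel.*

**Proof.** We first rewrite (2) by equations of the form
$$\xi''-\xi=\kappa(\xi'-\xi),\qquad\kappa\ge2\text{ an integer},\tag{10}$$
for triples $(\xi,\xi',\xi'')$ of variables. Let $\xi_0$ be a variable fixed to $0$. The triple $(\xi_0,\xi,\kappa\xi)$ expresses a multiplication. For $\kappa=2$, the triples $(\xi,\xi_0,-\xi)$ and $(2\xi,\xi+\xi',2\xi')$ express a negation and an addition.

In this way we build each $(A\xi)_i$ as a new variable and fix it to $b_i$. The other new variables get redundant bounds. Trivial triples $(\xi,\xi,\xi)$ ensure that every variable occurs. We obtain $n'=O(\nu)$ variables $\xi_j$ and $O(\nu)$ equations. A violation of (10) by $\varepsilon$ violates $A\xi=b$ by at most $\varepsilon\cdot\text{poly}$.

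Let $s$ be a positive integer. We define *marks* $t_1<\dots<t_{m'}$, each labelled by a variable. The first mark is $t_1=s+1$, with label $\xi_0$. For each equation (10) we append three marks $t,\,t+1,\,t+\kappa$ with labels $\xi,\xi',\xi''$, where $t$ is the previous mark plus one. All marks except the middle marks of the triples are called *knots*. Let $S_j$ be the set of marks labelled $\xi_j$, and put $T:=t_{m'}+1$.

(a) Join $v_0$ to a vertex $q$ by one path $Q_j$ for each variable and by one more path, the *spine*. All paths have a large length $L$, which is fixed last. Let $Q_j(t)$ be the point of $Q_j$ at distance $t$ from $v_0$. Let $x_\rho$ be the point of the spine at distance $\rho$ from $q$, so that $x_0=q$.

For $t,\rho\le T$, we call $v_0$ and the points $Q_j(t)$ *near*, and the points $x_\rho$ *far*. Only these carry weight. For $t\le T$ we get
$$F_w(Q_j(t))=tW-2\sum_\rho w_{x_\rho}(t-\rho)_+-2\sum_\sigma w_{Q_j(\sigma)}\min(\sigma,t).\tag{11}$$

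The variable vertices are the points $Q_j(s)$, with $\delta=\xi_j$ and the bounds of $\xi_j$, and the points $x_\rho$ for the knots $\rho$, with variation $\delta_\rho$. Put
$$\Gamma(t):=\sum_\rho\delta_\rho(t-\rho)_+,\qquad\delta W:=\sum_j\xi_j+\sum_\rho\delta_\rho .$$
Let $Z:=\{Q_j(t):t\in S_j\}$, where $j$ ranges over all variables. For $t\ge s$, (11) gives
$$F_\delta(Q_j(t))=t\,\delta W-2s\xi_j-2\Gamma(t).\tag{12}$$
At the first mark this equals $t_1\delta W$. Hence $F_\delta=0$ on $Z$ if and only if
$$\delta W=0,\qquad\Gamma(t)=-s\xi_j\quad\text{for all $j$ and all }t\in S_j.\tag{13}$$

As $\Gamma$ is affine on each triple of marks, (13) implies (10). Conversely, a solution of (10) determines $\Gamma$ on $[0,t_{m'}]$, and thereby all $\delta_\rho$ but the last. The last one is determined by $\delta W=0$. Every slope of $\Gamma$ on $[t_1,t_{m'}]$ is the difference of its values at two marks $t$ and $t+1$. So integer $\xi$ gives integer $\delta$. We give the $\delta_\rho$ redundant bounds of size poly.

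It remains to choose $w^*$. Let $g(t):=t(2T-t)$. For $S\subseteq\{1,\dots,T\}$, let $g_S$ be the piecewise linear interpolant of $g$ at $S\cup\{0\}$, continued as a constant. Its slopes up to $\max S$ are decreasing positive integers. Thus
$$g_S(t)=\sum_{\sigma\in S}\lambda_\sigma(S)\min(\sigma,t)$$
with positive integers $\lambda_\sigma(S)$. We put $\lambda_\sigma(S):=0$ for $\sigma\notin S$.

Let $S^*:=\{s,t_1,\dots,t_{m'},T\}$, and let the integer $\Omega\ge1$ bound $\sum_x|\delta_x|$ within the bounds. Give $x_\rho$ the weight $2\Omega\lambda_\rho(S^*)$ for $\rho\in S^*\setminus\{T\}$. Give $Q_j(\sigma)$ the weight $\Omega\bigl(\lambda_\sigma(S_j)+\lambda_\sigma(S_j\cup\{s\})\bigr)$. Give $v_0$ and $q$ nonnegative multiples of $\Omega$ such that $W^*-2w_q^*=4\Omega(2T-s)$. All lower bounds on the weights are nonnegative, and (11) becomes
$$F_{w^*}(Q_j(t))=4\Omega g_{S^*}(t)-2\Omega g_{S_j}(t)-2\Omega g_{S_j\cup\{s\}}(t).$$

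This is $0$ on $Z$. At $t=s$ it equals $2\Omega s(\min S_j-s)\ge2\Omega s$. By (12), we have $F_w(Q_j(s))\ge0$ whenever (13) holds.

The difference $W_{\rm near}-W_{\rm far}$ of the near and the far weight equals, for $w^*$, the last slope $4\Omega$ of $4\Omega g_{S^*}$ on $[0,T]$. So this difference is at least $3\Omega$ for all $w$ within the bounds. If the near vertices are within distance $\tau$ of $v_0$, the triangle inequality gives
$$F_w(y)\ge d(y,v_0)(W_{\rm near}-W_{\rm far})-2\tau W .\tag{14}$$
For $L$ large, but still bounded by poly, this is nonnegative whenever $d(y,v_0)\ge L-T$. All vertices are now covered, and Lemma 2.2 yields (R1).

If $|F_w|\le\varepsilon\cdot\text{poly}$ on $Z$, then (13), and hence (10), holds up to $\varepsilon\cdot\text{poly}$. This gives (R2).

(b) Choose positive integers $\mu_y$, $y\in Z$, whose sum on each path $Q_j$ is $m'$. Let $t_y$ be the mark of $y$. The difference $t_{m'}-t_1$ does not depend on $s$, so we may put
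$$s:=1+n'm'(t_{m'}-t_1),\qquad\tau:=sm'+1,\qquad e_\rho:=1+\sum_{y\in Z}\mu_y(t_y-\rho)_+ .$$
Then $T\le\tau$, and $1\le e_\rho\le s<\rho$ for every knot $\rho$.

Take each variable vertex $x_\rho$ off the spine. Join it to $v_0$ by an edge of length $L-\rho$. Join it also, by an edge of length $e_\rho$, to the point of the spine at distance $\rho-e_\rho$ from $q$. Now $G-v_0$ is a tree. The distances from $x_\rho$ to $v_0$ and $q$ are unchanged, so (11) and (12) remain valid.

Add a near vertex $z$ on the spine at distance $\tau$ from $v_0$. In $F_w(z)$, the other near vertices have the coefficient $\tau$. The vertex $z$ and the far vertices on the spine have the coefficient $-\tau$. A moved vertex has
$$d(x_\rho,z)=L-\rho+\min(\tau,\,2e_\rho-\tau),$$
so its coefficient is $2e_\rho-\tau$.

In particular $F_{w^*}(z)\ge\tau(W_{\rm near}-W_{\rm far})>0$. Take $\Omega$ divisible by $2\tau$, and add the integer $F_{w^*}(z)/(2\tau)$ to the base weights of both $z$ and $q$. This makes $F_{w^*}(z)=0$. It changes neither $F_{w^*}(Q_j(t))$ nor $W_{\rm near}-W_{\rm far}$. Inequality (14) again covers all vertices with $d(y,v_0)\ge L-T$, including the new ones.

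We have $F_\delta(z)=\tau\,\delta W-2\sum_\rho(\tau-e_\rho)\delta_\rho$. Together with (12) and $\tau-1=sm'$, this gives the identity
$$F_w(z)+\sum_{y\in Z}\mu_yF_w(y)=\Bigl(\tau+\sum_{y\in Z}\mu_yt_y-2sm'\Bigr)\delta W .\tag{15}$$
The factor on the right is a positive integer, since $\sum_y\mu_yt_y>n'm's$.

Let all costs be $1$ and let all initial weights be the lower bounds. Then $c(w)=\gamma+\delta W$ for a constant $\gamma$. By (15), $\delta W\ge0$ on $B$, and equality forces $F_w=0$ on $Z$, that is, (13). Conversely, (13) and (15) give $F_w(z)=0$, and all other constraints hold as in (a). This proves (R1).

If $X\ne\emptyset$, an $\varepsilon$-solution has $\delta W\le\varepsilon$ and $F_w\ge-\varepsilon$. Then (15) gives $|F_w|\le\varepsilon\cdot\text{poly}$ on $Z$, and (R2) follows as before. ∎

We can now state the classification.

**Theorem 5.2** *Let $\mathcal G$ be a closed class, and allow arbitrary nonnegative costs. Exactly one of the following holds.*

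*(a) For some $k$, all members of $\mathcal G$ are $k$-tame. Then an $\varepsilon$-solution or a proof of infeasibility is found in expected time $\tilde O(N\log(U/\varepsilon))$, and the integer version is solvable in pseudo-polynomial time. Some polytope $X$ has no representation on $\mathcal G$.*

*(b) Every $X$ is represented on a member of $\mathcal G$ with $O(mn)$ vertices, constructed in $\tilde O(mn)$ time. The decision form of the integer version is strongly NP-complete on $\mathcal G$, even for unit edge lengths.*

**Proof.** If such a $k$ exists, apply Theorem 3.4. Otherwise there are two possibilities. If some block of a member is not a theta block, then by Lemma 2.3 the class contains all simple subdivisions of one $H_i$, and Theorem 4.2 applies. If not, the class contains theta blocks with arbitrarily many paths, and Theorem 5.1(a) applies.

Deciding whether $X$ contains an integer point is NP-complete for a 0-1 matrix $A$ and $b=\mathbf 1$, $\bar\xi=\mathbf 1$, since this is the exact cover problem. The representing instance then has polynomially bounded data. By Lemma 2.1, it can be subdivided into edges of length one. ∎

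The last argument also applies to Theorem 5.1(b).

**Corollary 5.3** *With uniform cost and unit edge lengths, the decision form of the integer version is strongly NP-complete on series-parallel graphs.*

## 6 Iterative Solution Method

The reductions above concern exact and highly accurate solutions. For moderate accuracy the shape of the network is irrelevant. This follows from two standard ideas: solving matrix games by sampling, as in Grigoriadis and Khachiyan [9], and comparing two candidate medians through a sample of distance differences, as in Indyk [11].

**Theorem 6.1** *Let $G$ be arbitrary and $B\ne\emptyset$. In time $\tilde O(|E|/\varepsilon^4)$ one finds, with probability at least $1-1/N$, a vector $w$ within the bounds such that $c(w)\le\min_Bc$ and*
$$F_w(y)\ge-\varepsilon\,W\,d(y,v_0)\qquad\text{for all }y\in V.$$
*In particular, the median objective at $v_0$ is at most $(1+\varepsilon)/(1-\varepsilon)$ times its minimum.*

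**Proof.** Put $\theta:=\varepsilon/5$. For $y\ne v_0$, let
$$K(x,y):=\frac{d(x,y)-d(x,v_0)}{d(y,v_0)}\in[-1,1].$$
One shortest path computation gives a row or a column of $K$. By Hoeffding's inequality, $O(\theta^{-2}\log(N/\theta))$ samples estimate a convex combination of rows or of columns within $\theta$ in every entry. With probability at least $1-1/N$, all estimates used below are this accurate.

We run the multiplicative weights method [1] on the vertices $y\ne v_0$ for $J=O(\theta^{-2}\log N)$ rounds. For losses in $[-1,1]$, its average loss exceeds that of any fixed $y$ by at most $\theta$.

In round $i$, let $p^i$ be its distribution. Compute estimates $k_x$ of $\sum_yp^i_yK(x,y)$. Minimize $c$ within the bounds subject to $\sum_xw_x(k_x+\theta)\ge0$, which is a continuous knapsack problem. Every point of $B$ is feasible for it, so its solution $w^i$ has $c(w^i)\le\min_Bc$. If $w^i=0$, return it. Otherwise, use as the loss of $y$ an estimate of $\sum_xw^i_xK(x,y)/W^i$.

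The loss of $p^i$ is at least $-3\theta$. So every $y$ has average loss at least $-4\theta$, and therefore
$$\frac1J\sum_i\sum_x\frac{w_x^i}{W^i}K(x,y)\ge-5\theta .$$
Return the convex combination of the $w^i$ with coefficients proportional to $1/W^i$. The last claim follows from $Wd(y,v_0)\le\sum_xw_x(d(x,y)+d(x,v_0))$. ∎

## 7 An Example

We illustrate Theorem 5.1(a) with the single equation $\xi_2=3\xi_1$, which is (10) for the triple $(\xi_0,\xi_1,\xi_2)$. With $s=1$, the marks are $2,3,4,6$, their labels are $\xi_0,\xi_0,\xi_1,\xi_2$, and the knots are $2,3,6$. We have $T=7$. The base weights, in units of $\Omega$, are $0$ at $v_0$, $41$ at $q$, and:

| path | positions | weights |
|---|---|---|
| $Q_0$ | 1, 2, 3 | 2, 5, 18 |
| $Q_1$ | 1, 4 | 4, 19 |
| $Q_2$ | 1, 6 | 6, 15 |
| spine (from $q$) | 1, 2, 3, 4, 6 | 4, 4, 4, 6, 6 |

At the four vertices $Q_0(2),Q_0(3),Q_1(4),Q_2(6)$ of $Z$, the function $F_w$ takes the values
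$$2\,\delta W,\qquad3\,\delta W-2\delta_2,\qquad4\,\delta W-2\xi_1-4\delta_2-2\delta_3,\qquad6\,\delta W-2\xi_2-8\delta_2-6\delta_3 .$$
Their sum is $13\xi_1+13\xi_2+\delta_2+7\delta_3+15\delta_6$, and its coefficients are the costs. The sum is nonnegative on $B$. It vanishes there exactly if $\delta_2=0$, $\delta_3=-\xi_1$, $\delta_6=-3\xi_1$ and $\xi_2=3\xi_1$.

## 8 Conclusions

For arbitrary nonnegative costs and closed graph classes, the inverse 1-median problem has only two kinds of behaviour. If all blocks consist of a bounded number of parallel paths, folding turns it into a banded linear program. Otherwise it represents all bounded linear and integer programs, and a second chord in a cycle is enough for this. Under uniform cost, universality appears already on series-parallel graphs. So a method for these networks that is fast at high accuracy would be an equally fast method for general sparse linear programs.

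Two questions remain open. For tame graphs we obtain nearly linear time for $\varepsilon$-solutions only, and it is not known to us whether an exact optimum can be found as quickly. Also, the classification is proved for arbitrary costs. Under uniform cost we have exhibited one universal class, but we have not determined all of them.
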